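\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\FAS}{\operatorname{FAS}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}

\title{Global convergence of the undamped full approximation scheme\\
with aggressive coarsening for quasilinear\\ augmented Lagrangian problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
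\maketitle

\begin{abstract}
We prove that a V-cycle of the full approximation scheme (FAS), with nonlinear Gauss--Seidel smoothing and without damping or line search, converges from every initial guess for a class of problems whose principal part is nonlinear.
These problems are Raviart--Thomas discretizations, on uniform grids of a square or cube, of strongly convex flow energies with a bounded Lipschitz Hessian and a quadratic divergence penalty.
We assume that the solution is H\"older continuous, that the coarsest grid resolves it, and that the coarsening factor and the number of smoothing sweeps are sufficiently large constants.
The cycle is then a contraction in a fractional-order norm, uniformly in the number of levels and in the penalty parameter $\epsilon\in(0,1]$.
Under the same conditions, one V-cycle per multiplier update gives mesh-independent linear convergence of the augmented Lagrangian method for all sufficiently small $\epsilon$.
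The results apply to Darcy--Forchheimer flow once the drag law is cut off above the largest speed of the solution.
Counterexamples show that they fail for unresolved solutions and for pointwise power penalties of every order other than two.
\end{abstract}

\noindent\textbf{Key words.}
full approximation scheme, nonlinear multigrid, global convergence, augmented Lagrangian method, nearly semicoercive problem

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65J15, 90C25

\section{Introduction}
\label{Sec:Introduction}
This paper studies the global convergence of the full approximation scheme (FAS) as an inner solver of augmented Lagrangian methods.
Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and let $V_J$ be the lowest-order Raviart--Thomas space on a uniform grid.
Our model problem is
\begin{equation}
\label{model}
\min_{v\in V_J}\left\{F(v):=\int_\Omega\big(W(x,v)-f\cdot v\big)\,dx\right\}
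\quad\text{subject to}\quad \dv v=g_h,
\end{equation}
where $W(x,\cdot)$ is convex, $f\in L^2(\Omega)^d$, and $g_h$ is piecewise constant.
It describes flow in a porous medium with the drag law $\sigma=\partial_\xi W$.
Given a piecewise constant pressure $p$ and a penalty parameter $\epsilon>0$, the augmented Lagrangian method requires the minimization over $V_J$ of
\begin{equation}
\label{Phi}
\Phi(v)=F(v)-\int_\Omega p\dv v\,dx+\frac1{2\epsilon}\int_\Omega(\dv v-g_h)^2\,dx.
\end{equation}

Lee and Park~\cite{LP:2026} solve such subproblems, and their counterparts with power penalties, by FAS V-cycles.
Their smoother minimizes along Raviart--Thomas basis functions and along curls of nodal functions.
The observed iteration counts are insensitive to the mesh size and to $\epsilon$, but convergence of the solver is not proved.
For linear problems, this robustness is well understood~\cite{AFW:2000,Hiptmair:1997,LWXZ:2007}.
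For nonlinear problems, robustness in $\epsilon$ is known for parallel subspace correction~\cite{LP:2024,PH:2025}, and~\cite{PH:2025} leaves both mesh independence and the analysis of V-cycles open.

A basic obstacle lies in the theory of FAS itself.
The scheme was introduced by Brandt~\cite{Brandt:1977}.
Its coarse problems see only a restriction of the current iterate.
This makes the cost of a cycle linear in the number of unknowns, but it also means that a coarse correction can increase the energy.
The classical theory is local~\cite{Hackbusch:1985} or concerns mildly nonlinear problems~\cite{Reusken:1988a,Reusken:1988b}.
Global results use damping or a line search~\cite{HR:1989,Nash:2000}, trust regions~\cite{GST:2008}, or coarse problems that retain the fine-level energy~\cite{TX:2002}.
The analysis in~\cite{CHW:2020} uses either a step-size rule or closeness of the local models to the true energy.
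We know of no global, mesh-independent convergence theorem for undamped FAS with a nonlinearity of arbitrary strength in the principal part; see~\cite{BHJ:2014} for a discussion of the available theory.

We prove such a theorem under the following conditions.
\begin{itemize}
\item The Hessian of $W$ is Lipschitz continuous and lies between $\mu I$ and $LI$. The ratio $L/\mu$ is arbitrary.
\item The solution is H\"older continuous, and the coarsest grid, on which the problem is solved exactly, is fine enough relative to its H\"older seminorm.
\item The coarsening factor and the number of pre-smoothing sweeps are sufficiently large.
\end{itemize}
None of the thresholds depends on the initial guess, on the number of levels, or on $\epsilon\in(0,1]$.
Under these conditions, one V-cycle reduces every error by a prescribed factor in a Nikolskii norm of small positive order (Theorem~\ref{Thm:FAS}).
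For small $\epsilon$, one cycle per multiplier update then suffices for the outer iteration (Theorem~\ref{Thm:ALM}).
The same argument covers the classical FAS for two-dimensional scalar quasilinear Neumann problems (Corollary~\ref{Cor:scalar}).

The proof never linearizes the problem.
We first derive a smoothing property for the last Gauss--Seidel iterate from convexity.
We then show that the smoothed error oscillates little.
The key is an identity that writes a grid translation in terms of the two families of smoothing directions used in~\cite{LP:2026}.
Small oscillation means that the FAS coarse problem is nearly consistent.
The remaining defect may grow by a nearly constant factor on each coarser level, and the fractional norm, together with the large coarsening factor, absorbs this growth.
The oscillation estimate adapts two classical tools of regularity theory, difference quotients (see~\cite{Savare:1998}) and hole filling~\cite{Widman:1971}.

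The theorem does not cover the exact configuration tested in~\cite{LP:2026}, which has coarsening factor two, one pre-smoothing sweep, and no cut-off in the Forchheimer law.
We do not know whether our restrictions on these three points are necessary.
On the other hand, Proposition~\ref{Prop:counter} shows that the resolution condition cannot be omitted and that the quadratic penalty cannot be replaced by any other pointwise power.

The remaining sections are arranged as follows.
Section~\ref{Sec:Preliminaries} fixes the notation and proves three estimates for Raviart--Thomas spaces.
Section~\ref{Sec:GS} analyzes the smoother, Section~\ref{Sec:FAS} the V-cycle, and Section~\ref{Sec:ALM} the outer iteration.
Applications and counterexamples are given in Sections~\ref{Sec:Applications} and~\ref{Sec:Counter}, and Section~\ref{Sec:Conclusion} lists open questions.

\section{Preliminaries}
\label{Sec:Preliminaries}
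We let $0<\epsilon\leq1$ and make the following assumption throughout.

\begin{assumption}
\label{Ass:W}
The functions $W$ and $\sigma=\partial_\xi W$ are continuous on $\overline\Omega\times\R^d$, and there are constants $0<\mu\leq1\leq L$ such that
\begin{equation*}
\mu I\leq\partial_\xi\sigma(x,\xi)\leq LI,
\qquad
|\partial_\xi\sigma(x,\xi)-\partial_\xi\sigma(y,\eta)|\leq L(|x-y|+|\xi-\eta|).
\end{equation*}
\end{assumption}

We also fix a H\"older exponent $\gamma\in(0,1/2]$.
The notation $a\lesssim b$ means $a\leq Cb$ with $C$ depending only on $d$, $\mu$, $L$, and $\gamma$.
We write $\|\cdot\|_0$ for the $L^2(\Omega)$-norm, $(\cdot,\cdot)$ for the $L^2$-inner product and for duality pairings, and $n_1,\dots,n_d$ for the coordinate vectors.
For $v\in H(\dv;\Omega)$, we set
\begin{equation*}
\D v=(v,\epsilon^{-1/2}\dv v),\qquad
\|v\|=\|\D v\|_0,\qquad
\|v\|_D=\|\D v\|_{L^2(D)}.
\end{equation*}
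The dual norm of a functional, taken over the space on which it is defined, is $\|\cdot\|_*$.
With respect to $\|\cdot\|$, the energy~\eqref{Phi} is $\mu$-strongly convex and has an $L$-Lipschitz derivative.

Let $k\geq2$ and $1/h_0$ be integers, and put $h_j=k^{-j}h_0$.
We call $k$ the coarsening factor.
Let $V_0\subset\dots\subset V_J$ be the lowest-order Raviart--Thomas spaces, without boundary conditions, on the uniform grids of widths $h_j$.
The basis function $\phi_E$ of a face $E$ normal to $n_i$ satisfies $\phi_E\cdot n_i=1$ on $E$.
The interpolation $\Pi_j$ onto $V_j$ averages normal components over faces.
It satisfies $\Pi_{j-1}\Pi_j=\Pi_{j-1}$ and $\dv\Pi_j=Q_j\dv$, where $Q_j$ takes cell averages.

A \emph{circulation} is the divergence-free signed sum of the four functions $\phi_E$ around a vertex ($d=2$) or an edge ($d=3$) of the infinite grid.
For $d=2$, it is a multiple of the curl of a bilinear nodal function.
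The local subspaces $V_{j,i}\subset V_j$ are the one-dimensional spaces spanned by the nonzero restrictions to $\Omega$ of the functions $\phi_E$ and of the circulations.
For $d=2$, this is the \texttt{Edge + Curl} decomposition of~\cite{LP:2026}.
It defines the norm
\begin{equation*}
|w|_j=\min\Big\{\Big(\sum_i\|w_i\|^2\Big)^{1/2}:\ w=\sum_iw_i,\ w_i\in V_{j,i}\Big\},
\qquad w\in V_j.
\end{equation*}

For a scalar or vector function $\varphi\in L^2(\Omega)$, extended by zero, and $0<\alpha\leq1/2$, we define
\begin{equation*}
\omega(\varphi,t)=\sup_{|y|\leq t}\|\varphi(\cdot+y)-\varphi\|_{L^2(\R^d)},
\qquad
[\varphi]_\alpha=\sup_{t>0}t^{-\alpha}\omega(\varphi,t).
\end{equation*}
Let $\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<t\}$.
We have $\omega(\varphi,t)\leq2\|\varphi\|_0$ and $\omega(\varphi,mt)\leq m\,\omega(\varphi,t)$ for $m\in\mathbb N$.
Translating $\varphi$ out of $\Omega$, and averaging its translates over a cell, gives
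\begin{equation}
\label{modulus}
\|\varphi\|_{L^2(\Omega_t)}+\min\{t,1\}\|\varphi\|_0\lesssim\omega(\varphi,t),
\qquad
\|\varphi-Q_j\varphi\|_0\lesssim\omega(\varphi,h_j).
\end{equation}
Now let $\varphi$ be a component of $\D v$ with $v\in V_j$.
It is piecewise affine, and its jumps across faces and its increments across cells are values of the differences $\varphi(\cdot+h_jn_i)-\varphi$, or differences of two such values.
Hence
\begin{equation}
\label{Bernstein}
\omega(\varphi,t)\lesssim\Big(\frac t{h_j}\Big)^{1/2}\max_i\|\varphi(\cdot+h_jn_i)-\varphi\|_{L^2(\R^d)},
\qquad 0<t\leq h_j.
\end{equation}
We measure errors in the Nikolskii norm $\tn v=[\D v]_\alpha$, which satisfies
\begin{equation}
\label{norms}
\|v\|\leq\tn v\lesssim h_j^{-\alpha}\|v\|,\qquad v\in V_j.
\end{equation}

When we reflect a vector field across a grid plane, we reflect its normal component evenly and the other components oddly.
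This preserves the Raviart--Thomas structure, the normal trace on the plane, and $|\D v|$.
For $y=\pm mh_jn_i$ with $m\in\mathbb N$ and $mh_j\leq1$, we define $S_y\colon V_j\to V_j$ by $S_yw=w(\cdot+y)|_\Omega$, where $w$ is extended by reflection.
Clearly, $\|S_yw\|\lesssim\|w\|$.
The first lemma rests on a discrete form of Cartan's formula for the Lie derivative.

\begin{lemma}
\label{Lem:shift}
Let $w\in V_j$ and $y=\pm mh_jn_i$ be as above.
\begin{enumerate}[(a)]
\item We have $|S_yw-w|_j\lesssim m\|w\|$.
\item If $w$ vanishes at distances greater than $mh_j\leq1/2$ from one side of $\Omega$, then $|w|_j\lesssim m\|w\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, it suffices to consider the direction $n_1$.
We write $h=h_j$ and work on the infinite grid.
Let $E(T)$ be the face of a cell $T$ on which $x_1$ is smallest.
For a face $E$, let $T_-$ and $T_+$ be the cells on which $\dv\phi_E$ equals $1/h$ and $-1/h$, respectively.
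The function
\begin{equation*}
\psi_E=\phi_E(\cdot+hn_1)-\phi_E-\phi_{E(T_-)}+\phi_{E(T_+)}
\end{equation*}
is zero if $E$ is normal to $n_1$, and it is a circulation otherwise.
Thus, every $w=\sum_Ew_E\phi_E$ satisfies
\begin{equation}
\label{Cartan}
w(\cdot+hn_1)-w=\sum_Ew_E\psi_E+h\sum_T(\dv w)|_T\,\phi_{E(T)}.
\end{equation}
Suppose that $w$ is given on $D=(0,1+h)\times(0,1)^{d-1}$, and set its remaining coefficients to zero.
On $\Omega$, only cells $T\subset D$ contribute to the second sum.
Since $\|\psi_E\|^2\lesssim h^d$ and $\|\phi_E\|^2\lesssim\epsilon^{-1}h^{d-2}$, we obtain
\begin{equation*}
\big|(w(\cdot+hn_1)-w)|_\Omega\big|_j\lesssim\|w\|_D.
\end{equation*}
Applying this to $m$ successive translates of the reflected extension proves~(a).
For~(b), with the side $x_1=0$, we use instead the extension by zero to $x_1>1$.
Its $m$th translate vanishes on $\Omega$.
\end{proof}

Next, we show that slowly varying functions act weakly on sums of local functions.

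\begin{lemma}
\label{Lem:dual}
For $\varphi\in L^2(\Omega)^{d+1}$, $t>0$, and $w\in V_j$, we have
\begin{equation*}
|(\varphi,\D w)|\lesssim\omega(\varphi,t)\Big(\|w\|+\frac{h_j}t|w|_j\Big).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\chi$ be the mollification at scale $t$ of $\varphi1_{\Omega\setminus\Omega_{2t}}$.
Then $\chi\in H_0^1(\Omega)^{d+1}$, and~\eqref{modulus} and the Friedrichs inequality give
$\|\varphi-\chi\|_0+t\|\chi\|_{H^1}\lesssim\omega(\varphi,t)$.
We claim that every $w_i\in V_{j,i}$, with support $D_i$, satisfies
\begin{equation*}
|(\chi,\D w_i)|\lesssim h_j\|\chi\|_{H^1(D_i)}\|w_i\|.
\end{equation*}
If $D_i$ has a face on $\partial\Omega$, this follows from the Friedrichs inequality on $D_i$.
Otherwise, $\dv w_i$ has mean zero.
Moreover, either $w_i$ is a multiple of a circulation and has mean zero, or $\|w_i\|_0\lesssim h_j\|w_i\|$.
The claim then follows from the Poincar\'e inequality.
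The sets $D_i$ have bounded overlap, so $|(\chi,\D w)|\lesssim h_j\|\chi\|_{H^1}|w|_j$, and the lemma follows.
\end{proof}

The last lemma is a consequence of the logarithmic stability of $\Pi_{j-1}$ established in~\cite{WTW:2000}.
We include a short proof.

\begin{lemma}
\label{Lem:restriction}
For $v\in V_j$ with $j\geq1$, we have
\begin{equation*}
\|v-\Pi_{j-1}v\|\lesssim\lambda_k\,\omega(\D v,h_{j-1}),
\qquad\lambda_k=(1+\log k)^{1/2}.
\end{equation*}
\end{lemma}
\begin{proof}
Write $H=h_{j-1}$ and $h=h_j$.
Let $E$ be a face of a coarse cell $T$, and let $\delta$ and $\delta'$ be the distances to $E$ and to $\partial T\setminus E$.
The function $\chi=\delta'/(\delta+\delta'+h)$ vanishes on $\partial T\setminus E$ and satisfies
\begin{equation*}
\|\nabla\chi\|_{L^2(T)}^2\lesssim\lambda_k^2H^{d-2},
\qquad
\|1-\chi\|_{L^2(E)}^2\lesssim hH^{d-2}.
\end{equation*}
We combine these bounds with $\|v\cdot n\|_{L^2(E)}\lesssim h^{-1/2}\|v\|_{L^2(T)}$ and
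\begin{equation*}
\int_Ev\cdot n\,ds=\int_T(v\cdot\nabla\chi+\chi\dv v)\,dx+\int_E(1-\chi)\,v\cdot n\,ds.
\end{equation*}
This gives $\|\Pi_{j-1}v\|_{L^2(T)}\lesssim\lambda_k\|v\|_{L^2(T)}+H\|\dv v\|_{L^2(T)}$.
Since $\Pi_{j-1}$ reproduces constants and commutes with the divergence, we get
\begin{equation*}
\|v-\Pi_{j-1}v\|\lesssim\lambda_k\|\D v-Q_{j-1}\D v\|_0+H\|v\|,
\end{equation*}
and~\eqref{modulus} finishes the proof.
\end{proof}

\section{Nonlinear Gauss--Seidel method}
\label{Sec:GS}
This section shows that the smoother reduces the oscillation of the error, however large the error is.
A \emph{level-$j$ energy} $\Phi_j$ is the sum of $\Phi|_{V_j}$ and a linear functional.
A \emph{sweep} for $\Phi_j$ visits each $V_{j,i}$ once, in any order, and minimizes $\Phi_j$ exactly along it.

\subsection{Smoothing property}
Convexity alone forces the last sweeps to account for a small part of the total energy decrease.
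Tail sums play a similar role in the last-iterate analysis of gradient methods~\cite{SZ:2013}.

\begin{lemma}
\label{Lem:smoothing}
Let $v^{(0)},\dots,v^{(\nu)}$ be generated by $\nu\geq1$ sweeps for a level-$j$ energy, and let $G=\Phi_j(v^{(0)})-\Phi_j(v^{(\nu)})$.
Then $|v^{(\nu)}-v^{(0)}|_j\lesssim(\nu G)^{1/2}$.
Moreover, for some $\theta\in(0,1/2]$ depending only on $d$, $\mu$, and $L$, we have
\begin{equation}
\label{smoothing}
|(\Phi_j'(v^{(\nu)}),w)|\lesssim\Big(\frac m\nu\Big)^\theta G^{1/2}\big(\|w\|+m^{-1/2}|w|_j\big),
\qquad w\in V_j,\quad m=1,\dots,\nu.
\end{equation}
\end{lemma}
\begin{proof}
Consider one sweep that starts at $v$, makes the corrections $c_i\in V_{j,i}$, and decreases the energy by $\Gamma$.
Strong convexity gives $\sum_i\|c_i\|^2\lesssim\Gamma$.
Immediately after the correction $c_i$, the derivative of $\Phi_j$ vanishes on $V_{j,i}$.
By locality and Lipschitz continuity, it follows that
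\begin{equation*}
|(\Phi_j'(v),w_i)|\leq L\|w_i\|\sum_{i'}\|c_{i'}\|,\qquad w_i\in V_{j,i},
\end{equation*}
where the sum runs over the boundedly many subspaces that overlap $V_{j,i}$.
Hence
\begin{equation}
\label{one_sweep}
|(\Phi_j'(v),w)|\lesssim\Gamma^{1/2}|w|_j,\qquad w\in V_j.
\end{equation}

Let $G_m=\Phi_j(v^{(\nu-m)})-\Phi_j(v^{(\nu)})$.
The triangle and Cauchy--Schwarz inequalities give
$|v^{(\nu-m)}-v^{(\nu)}|_j\lesssim(mG_m)^{1/2}$, which includes the first assertion.
By convexity and~\eqref{one_sweep},
\begin{equation*}
G_m\leq(\Phi_j'(v^{(\nu-m)}),v^{(\nu-m)}-v^{(\nu)})\lesssim(G_m-G_{m-1})^{1/2}(mG_m)^{1/2}.
\end{equation*}
Thus, $G_{m-1}\leq(1-2\theta/m)G_m$ for some $\theta\in(0,1/2]$, and therefore
\begin{equation}
\label{tail}
G_m\lesssim(m/\nu)^{2\theta}G.
\end{equation}

Now choose $1\leq i\leq m$ with $G_i-G_{i-1}\leq G_m/m$.
For any $w\in V_j$, we have
\begin{equation*}
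\begin{split}
-(\Phi_j'(v^{(\nu)}),w)-\frac L2\|w\|^2
&\leq\Phi_j(v^{(\nu-i)})-\Phi_j(v^{(\nu)}+w)\\
&\leq(\Phi_j'(v^{(\nu-i)}),v^{(\nu-i)}-v^{(\nu)}-w)
\stackrel{\eqref{one_sweep}}{\lesssim}G_m+\Big(\frac{G_m}m\Big)^{1/2}|w|_j.
\end{split}
\end{equation*}
We replace $w$ by $\pm sw$, divide by $s>0$, and minimize over $s$.
Together with~\eqref{tail}, this proves~\eqref{smoothing}.
\end{proof}

\subsection{Oscillation of the smoothed error}
We now state the regularity assumption on the solution.
It includes a perturbation $z$, which will represent the multiplier error in Section~\ref{Sec:ALM}.

\begin{assumption}
\label{Ass:u}
There are $\hat u\in C^{0,\gamma}(\overline\Omega)^d$, with H\"older seminorm at most $\Lambda\geq1$, and $z\in H^1(\Omega)^d$ such that $u=\Pi_J(\hat u+z)$ satisfies
\begin{equation*}
(\Phi'(u),w)=\big(\sigma(\cdot,u)-\sigma(\cdot,\Pi_J\hat u),w\big),\qquad w\in V_J.
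\end{equation*}
We write $\zeta=\|z\|_{H^1}$ and $u_j=\Pi_ju$.
\end{assumption}

For $z=0$, the assumption says that the minimizer $u$ of $\Phi$ is the interpolant of a H\"older continuous field.

For $\xi=(\xi',\xi'')\in\R^d\times\R$, we define
\begin{equation*}
b(x,\xi)=\big(\sigma(x,\hat u(x)+z(x)+\xi')-\sigma(x,\hat u(x)),\ \xi''\big),
\qquad
(\A(e),w)=(b(\cdot,\D e),\D w).
\end{equation*}
The map $b(x,\cdot)$ is $\mu$-strongly monotone and $L$-Lipschitz, and $|b(x,0)|\leq L|z(x)|$.
Let $\A_j$ be defined like $\A$, with $\hat u$ and $z$ replaced by $\Pi_j\hat u$ and $\Pi_jz$.
Each level-$j$ energy has a \emph{defect} $\tau_j\in V_j^*$, independent of $e$, such that
\begin{equation}
\label{defect}
\Phi_j'(u_j+e)=\A_j(e)-\tau_j\quad\text{on }V_j,\qquad e\in V_j.
\end{equation}
By Assumption~\ref{Ass:u}, the defect of $\Phi$ on level $J$ is zero.

By Assumption~\ref{Ass:W}, the difference $\sigma(x,a+\eta)-\sigma(x,a)$ is $L|\eta|$-Lipschitz in $(x,a)$ and $L$-Lipschitz in $\eta$.
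We combine this with the standard bounds
\begin{equation*}
\|\hat u-\Pi_j\hat u\|_{L^\infty}\lesssim\Lambda h_j^\gamma,\qquad
\|z-\Pi_jz\|_0\lesssim h_j\zeta,\qquad
\omega(z,t)\lesssim t^{1/2}\zeta.
\end{equation*}
For $e\in V_J$, $\varphi\in L^2(\Omega)^{d+1}$, and $|y|\leq t\leq1$, we obtain
\begin{gather}
\label{consistency}
\|\A_j(e)-\A(e)\|_*\lesssim\Lambda h_j^\gamma(\|e\|+\zeta),\\
\label{commutator}
\|b(\cdot,\varphi)-b(\cdot-y,\varphi)\|_{L^2(\Omega\cap(\Omega+y))}+\|b(\cdot,0)\|_{L^2(\Omega_t)}
\lesssim\Lambda t^\gamma(\|\varphi\|_0+\zeta).
\end{gather}

The next lemma takes the place of the approximation property of linear multigrid theory.

\begin{lemma}
\label{Lem:regularity}
Let Assumption~\ref{Ass:u} hold, and let $h_j\leq H\leq\ell\leq1$.
Suppose that $e\in V_j$ satisfies
\begin{equation}
\label{residual}
|(\A(e),w)|\leq R\Big(\|w\|+\frac{h_j}\ell|w|_j\Big),\qquad w\in V_j.
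\end{equation}
Then, for some $\vartheta>0$ depending only on $d$, $\mu$, $L$, and $\gamma$, we have
\begin{equation*}
\omega(\D e,H)\lesssim\Big(\frac H\ell\Big)^\vartheta\omega(\D e,\ell)+R',
\qquad R'=R+\Lambda\ell^\gamma(\|e\|+\zeta).
\end{equation*}
\end{lemma}
\begin{proof}
After rounding down, we may assume that $H$ is a multiple of $h_j$.

We first estimate $e$ near the boundary.
Let $\Sigma_t=\{x\in\Omega:x_1<t\}$, where $t\leq\ell/2$ is a multiple of $h_j$.
Let $\tilde e$ be the field on $\Sigma_t$ obtained by reflecting $e|_{\Sigma_{2t}\setminus\Sigma_t}$ across $x_1=t$.
Then $w=(e-\tilde e)1_{\Sigma_t}$ belongs to $V_j$.
By~\eqref{residual} and Lemma~\ref{Lem:shift}(b), we have $(\A(e),w)\lesssim R\|w\|$.
Put $a=\|e\|_{\Sigma_t}$ and $\tilde a=\|e\|_{\Sigma_{2t}\setminus\Sigma_t}$.
Monotonicity and Lipschitz continuity of $b$, together with~\eqref{commutator}, give
\begin{equation*}
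a^2\lesssim a\tilde a+R'(a+\tilde a),
\quad\text{and hence}\quad
a^2\leq C(\tilde a^2+R'^2).
\end{equation*}
Adding $Ca^2$ to both sides yields
\begin{equation*}
\|e\|_{\Sigma_t}^2\leq\frac C{C+1}\big(\|e\|_{\Sigma_{2t}}^2+R'^2\big).
\end{equation*}
We iterate this for $t=H,2H,4H,\dots$ and repeat the argument for each side of $\Omega$.
With~\eqref{modulus}, we get
\begin{equation}
\label{strip}
\|e\|_{\Omega_H}\lesssim(H/\ell)^\vartheta\omega(\D e,\ell)+R'.
\end{equation}

Next, let $y=mh_jn_i$ with $mh_j\leq H$, and put $w=S_ye-e$.
By strong monotonicity,
\begin{equation*}
\mu\|w\|^2\leq\big[(\A(S_ye),w)-(\A(e),S_{-y}w)\big]+(\A(e),S_{-y}w-w).
\end{equation*}
The last term is $\lesssim R\|w\|$ by~\eqref{residual} and Lemma~\ref{Lem:shift}(a).
After a change of variables, the bracket equals
\begin{equation*}
\int_{\Omega\cap(\Omega+y)}\big(b(x-y,\D e(x))-b(x,\D e(x))\big)\cdot\D w(x-y)\,dx
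\end{equation*}
plus two integrals over boundary slabs of width $|y|$.
These two integrals involve only the values of $e$ in $\Omega_H$.
By~\eqref{commutator}, the bracket is therefore $\lesssim(\|e\|_{\Omega_H}+R')\|w\|$.
It follows that
\begin{equation*}
\|\D e(\cdot+y)-\D e\|_{L^2(\R^d)}\leq\|w\|+2\|e\|_{\Omega_H}\lesssim\|e\|_{\Omega_H}+R'.
\end{equation*}
Every shift of length at most $H$ is a sum of at most $d$ such grid shifts, taken with signs, and $d$ shifts of length at most $h_j$.
Hence~\eqref{Bernstein} and~\eqref{strip} imply the assertion.
\end{proof}

Combining the two lemmas gives the estimate on which the analysis of FAS rests.

\begin{theorem}
\label{Thm:oscillation}
Let Assumption~\ref{Ass:u} hold.
Suppose that $\nu\geq1$ sweeps for a level-$j$ energy with defect $\tau_j$ map $u_j+\bar e$ to $u_j+e$.
Let $t=\nu^{1/2}h_j$, assume that $\Lambda t^\gamma\leq1$, and put
\begin{equation*}
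A=\omega(\D\bar e,t),\qquad B=\|\tau_j\|_*+\Lambda t^\gamma(\|\bar e\|+\zeta).
\end{equation*}
Then, with $\kappa=\min\{\theta,\vartheta/2\}$, we have
\begin{align}
\label{increment}
\|e-\bar e\|&\lesssim A+B,\\
\label{decay}
\omega(\D e,H)&\lesssim(H/t)^\kappa A+B,\qquad0<H\leq t.
\end{align}
\end{theorem}
\begin{proof}
Let $c=e-\bar e$, and let $G$ be the total energy decrease.
By~\eqref{commutator} and~\eqref{modulus}, we have $\omega(b(\cdot,\D\bar e),t)\lesssim A+B$.
Strong convexity, \eqref{defect}, \eqref{consistency}, and Lemmas~\ref{Lem:dual} and~\ref{Lem:smoothing} yield
\begin{equation*}
G+\frac\mu2\|c\|^2\leq-(\Phi_j'(u_j+\bar e),c)
\lesssim(A+B)\big(\|c\|+\nu^{-1/2}|c|_j\big)
\lesssim(A+B)\big(\|c\|+G^{1/2}\big).
\end{equation*}
Thus, $\|c\|+G^{1/2}\lesssim A+B$, which proves~\eqref{increment}.
Since $A\leq2\|\bar e\|$, it also follows that
\begin{equation*}
\omega(\D e,t)\lesssim A+B,\qquad\Lambda t^\gamma(\|e\|+\zeta)\lesssim B.
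\end{equation*}

Let $h_j\leq H\leq t$ and $\ell=(Ht)^{1/2}$.
We apply~\eqref{smoothing} with $m=\lfloor(\ell/h_j)^2\rfloor$.
By~\eqref{defect} and~\eqref{consistency}, condition~\eqref{residual} holds with $R\lesssim(\ell/t)^{2\theta}A+B$.
Lemma~\ref{Lem:regularity} now gives~\eqref{decay}.
The case $H<h_j$ follows from the case $H=h_j$ and~\eqref{Bernstein}, because $\kappa\leq1/2$.
\end{proof}

\section{Full approximation scheme}
\label{Sec:FAS}
We now turn to the V-cycle, which is stated in Algorithm~\ref{Alg:FAS}.
The energy $\Phi_{j-1}$ is the level-$(j-1)$ discretization of~\eqref{Phi} with a modified linear term, as in~\cite{LP:2026,PH:2025}.
The coarse correction is added with unit step.
We abbreviate $\FAS_J(v;\Phi)$ to $\FAS(v)$.

\begin{algorithm}[ht]
\caption{FAS V-cycle $\FAS_j(v;\Phi_j)$ for a level-$j$ energy $\Phi_j$ and $v\in V_j$}
\label{Alg:FAS}
\begin{algorithmic}
\IF{$j=0$}
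\STATE Return the minimizer of $\Phi_0$ over $V_0$.
\ELSE
\STATE Obtain $v_j$ from $v$ by $\nu$ sweeps for $\Phi_j$.
\STATE Set $\Phi_{j-1}(w)=\Phi_j(w)+(\Phi_j'(v_j)-\Phi_j'(\Pi_{j-1}v_j),w)$ for $w\in V_{j-1}$.
\STATE Set $\tilde v_j=v_j+\FAS_{j-1}(\Pi_{j-1}v_j;\Phi_{j-1})-\Pi_{j-1}v_j$.
\STATE Return the result of $\nu'$ sweeps for $\Phi_j$, starting from $\tilde v_j$.
\ENDIF
\end{algorithmic}
\end{algorithm}

From now on, the order of the norm $\tn\cdot$ is
\begin{equation*}
\alpha=\tfrac12\min\{\kappa,\gamma\}\in(0,1/4].
\end{equation*}

\begin{theorem}
\label{Thm:FAS}
Suppose that Assumptions~\ref{Ass:W} and~\ref{Ass:u} hold, and let $\rho\in(0,1)$.
There are positive thresholds $k_*$, $\nu_*(k,\rho)$, and $h_*(k,\rho,\nu,\Lambda)$, depending otherwise only on $d$, $\mu$, $L$, and $\gamma$, with the following property.
If
\begin{equation*}
k\geq k_*,\qquad\nu\geq\nu_*,\qquad0\leq\nu'\leq\nu,\qquad h_0\leq h_*,
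\end{equation*}
then for every $J\geq1$, every $\epsilon\in(0,1]$, and every $v\in V_J$, we have
\begin{equation}
\label{contraction}
\tn{\FAS(v)-u}\leq\rho\,\tn{v-u}+C_0\zeta,
\qquad C_0\lesssim(k/h_0)^\alpha.
\end{equation}
In particular, if $z=0$, then the iterates $v^{(n+1)}=\FAS(v^{(n)})$ converge to the minimizer $u$ of $\Phi$ from every initial guess, and
\begin{equation*}
\|v^{(n)}-u\|\leq\rho^n\tn{v^{(0)}-u}\lesssim\rho^nh_J^{-\alpha}\|v^{(0)}-u\|.
\end{equation*}
\end{theorem}
\begin{proof}
\emph{Choice of the parameters.}
We take $k_*$ so large that $\lambda_kk^{-\alpha}$ is sufficiently small for $k\geq k_*$.
Given $k$, we take $\eta\in(0,1)$ so that $k^\alpha\eta/\rho$ is sufficiently small.
In both cases, the required smallness depends only on the constants hidden in $\lesssim$ below.
Since $\alpha<\kappa$ and $\alpha<\gamma$, we can then choose $\nu_*$ and $h_*$ such that
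\begin{equation}
\label{parameters}
\nu\geq k^2,\qquad
k^\kappa\nu^{(\alpha-\kappa)/2}\leq\eta,\qquad
\Lambda t_j^\gamma\leq\eta h_j^\alpha\quad\text{for all }j\geq0,
\end{equation}
where $t_j=\nu^{1/2}h_j$.
In particular, $t_j\leq1$, and $h_{j-1}\leq t_j$ for $j\geq1$.

\emph{Descent to the coarsest level.}
Put $e=v-u$ and $N=\tn e+\zeta$.
Let $u_j+\bar e_j$ be the iterate that enters level $j$, and let $u_j+e_j$ be the iterate after pre-smoothing.
With $\Delta_j=e_j-\Pi_{j-1}e_j$, we have $\bar e_J=e$ and $\bar e_{j-1}=e_j-\Delta_j$.
By construction, $\Phi_{j-1}'(\Pi_{j-1}v_j)=\Phi_j'(v_j)$ on $V_{j-1}$.
The defects therefore satisfy
\begin{equation}
\label{recursion}
\tau_J=0,\qquad\tau_{j-1}=\tau_j+\A_{j-1}(e_j-\Delta_j)-\A_j(e_j)\quad\text{on }V_{j-1}.
\end{equation}
We prove by downward induction that
\begin{equation}
\label{induction}
\|\bar e_j-e\|\leq t_j^\alpha N,\qquad\|\tau_j\|_*\leq\eta h_j^\alpha N,\qquad0\leq j\leq J.
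\end{equation}
Both left-hand sides vanish for $j=J$.
Suppose that~\eqref{induction} holds for some $j\geq1$.
Then $\|\bar e_j\|\leq2N$, and Theorem~\ref{Thm:oscillation} applies with $A\leq3t_j^\alpha N$ and $B\leq4\eta h_j^\alpha N$.
It gives $\|e_j-e\|\lesssim t_j^\alpha N$ and
\begin{equation*}
\omega(\D e_j,h_{j-1})\lesssim\big(k^\kappa\nu^{(\alpha-\kappa)/2}+\eta\big)h_j^\alpha N
\stackrel{\eqref{parameters}}{\lesssim}\eta h_j^\alpha N.
\end{equation*}
By Lemma~\ref{Lem:restriction}, we have $\|\Delta_j\|\lesssim\lambda_k\eta h_j^\alpha N$.
Moreover,~\eqref{recursion} and~\eqref{consistency} imply
\begin{equation*}
\|\tau_{j-1}\|_*\lesssim\|\tau_j\|_*+\|\Delta_j\|+\Lambda h_{j-1}^\gamma(\|e_j\|+\zeta).
\end{equation*}
Since $\|e_j\|\lesssim N$ and $h_j=h_{j-1}/k$, we arrive at
\begin{equation*}
\|\Delta_j\|+\|\tau_{j-1}\|_*\lesssim\lambda_kk^{-\alpha}\,\eta h_{j-1}^\alpha N,
\qquad
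\|\bar e_{j-1}-e\|\lesssim\lambda_kk^{-\alpha}\,t_{j-1}^\alpha N.
\end{equation*}
The choice of $k_*$ closes the induction and also gives
\begin{equation}
\label{Delta}
\|\Delta_j\|\leq\eta h_{j-1}^\alpha N,\qquad1\leq j\leq J.
\end{equation}

\emph{Ascent to the finest level.}
Let $u_j+\hat e_j$ be the value returned on level $j$, and put
\begin{equation*}
R=\eta N+h_0^{-\alpha}\zeta,\qquad d_0=\hat e_0,\qquad d_j=\hat e_j-\hat e_{j-1}\in V_j.
\end{equation*}
Since $\A_0(\hat e_0)=\tau_0$ on $V_0$, strong monotonicity gives
\begin{equation}
\label{coarsest}
\|d_0\|\lesssim\|\tau_0\|_*+\zeta\lesssim Rh_0^\alpha.
\end{equation}
We claim that
\begin{equation}
\label{Y}
Y:=\max\Big\{h_0^{-\alpha}\|d_0\|,\ \max_{1\leq j\leq J}h_{j-1}^{-\alpha}\|d_j\|\Big\}\lesssim R.
\end{equation}
The error before post-smoothing is $\tilde v_j-u_j=\hat e_{j-1}+\Delta_j$.
For $\nu'=0$, we thus have $d_j=\Delta_j$, and~\eqref{Y} follows from~\eqref{Delta} and~\eqref{coarsest}.

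For $\nu'\geq1$, put $t_j'=(\nu')^{1/2}h_j\leq t_j$ and $a_j=\omega(\D\hat e_{j-1},t_j')$.
Note that $\|\hat e_{j-1}\|\leq\sum_{i<j}\|d_i\|\lesssim Y$.
Theorem~\ref{Thm:oscillation} applies to the post-smoothing on level $j$ with
\begin{equation*}
A\leq a_j+2Rh_{j-1}^\alpha,\qquad B\lesssim(R+\eta Y)h_j^\alpha.
\end{equation*}
From~\eqref{increment}, and from~\eqref{decay} with $H=t_j'/k$, we obtain
\begin{equation*}
\|d_j\|\lesssim a_j+(R+\eta Y)h_{j-1}^\alpha,
\qquad
a_{j+1}\lesssim k^{-\kappa}a_j+(R+\eta Y)h_j^\alpha.
\end{equation*}
Also, $a_1\leq2\|d_0\|$.
Hence $X=\max_{1\leq j\leq J}h_{j-1}^{-\alpha}a_j$ satisfies
\begin{equation*}
Y\lesssim X+R+\eta Y,\qquad X\lesssim k^{\alpha-\kappa}X+R+\eta Y.
\end{equation*}
Since $k^{\alpha-\kappa}\leq k^{-\alpha}$ and $\eta$ are small, this proves~\eqref{Y}.

\emph{Summation.}
We have $\FAS(v)-u=\sum_{j=0}^Jd_j$, and $\|d_j\|\lesssim k^\alpha Rh_j^\alpha$ by~\eqref{Y}.
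For any $t>0$, it follows from~\eqref{Bernstein} that
\begin{equation*}
\omega\big(\D(\FAS(v)-u),t\big)\lesssim k^\alpha R\sum_{j=0}^J\min\big\{1,(t/h_j)^{1/2}\big\}h_j^\alpha\lesssim k^\alpha R\,t^\alpha.
\end{equation*}
Thus, $\tn{\FAS(v)-u}\lesssim k^\alpha\eta\,\tn e+(k/h_0)^\alpha\zeta$.
By the choice of $\eta$, this is~\eqref{contraction}.
\end{proof}

\begin{remark}
\label{Rem:energy}
Theorem~\ref{Thm:FAS} does not assert that a single cycle decreases $\Phi$ or the norm $\|v-u\|$.
The quantity that decreases in every cycle, when $z=0$, is $\tn{v-u}$.
By~\eqref{norms}, passing between the two norms costs $O(|\log h_J|)$ additional cycles in total.
\end{remark}

\section{Augmented Lagrangian method}
\label{Sec:ALM}
The perturbation term in~\eqref{contraction} allows us to analyze the outer and inner iterations together.
Let $(u_h,p_h)$ be the solution of~\eqref{model} and its piecewise constant multiplier, so that
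\begin{equation}
\label{KKT}
(\sigma(\cdot,u_h)-f,w)=(p_h,\dv w),\quad w\in V_J,\qquad\dv u_h=g_h.
\end{equation}
Algorithm~\ref{Alg:ALM} admits decreasing penalty parameters.
For a constant parameter, it performs one V-cycle per multiplier update.

\begin{algorithm}[ht]
\caption{Augmented Lagrangian method with FAS V-cycles for solving~\eqref{model}}
\label{Alg:ALM}
\begin{algorithmic}
\STATE Given $1\geq\epsilon_{-1}=\epsilon_0\geq\epsilon_1\geq\dots>0$, choose $u^{(0)}\in V_J$ and a piecewise constant $p^{(0)}$.
\FOR{$n=0,1,2,\dots$}
\STATE Set $m_n=1+\lceil\log_2(\epsilon_{n-1}/\epsilon_n)\rceil$.
\STATE Obtain $u^{(n+1)}$ from $u^{(n)}$ by $m_n$ V-cycles for~\eqref{Phi} with $p=p^{(n)}$ and $\epsilon=\epsilon_n$.
\STATE Set $p^{(n+1)}=p^{(n)}-\epsilon_n^{-1}(\dv u^{(n+1)}-g_h)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We write $\tn\cdot_\epsilon$ to indicate the parameter in the norm, and we set
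\begin{equation*}
U_n=\epsilon_{n-1}^{-1/2}\tn{u^{(n)}-u_h}_{\epsilon_{n-1}},
\qquad
P_n=[p^{(n)}-p_h]_\alpha.
\end{equation*}
Regularity is needed only for $u_h$, and not for the solutions of the subproblems.

\begin{theorem}
\label{Thm:ALM}
Suppose that Assumption~\ref{Ass:W} holds and that $u_h=\Pi_J\hat u$, where the $C^{0,\gamma}$-seminorm of $\hat u$ is at most $\Lambda\geq1$.
There is $\rho\in(0,1/2]$, depending only on $d$, $\mu$, $L$, and $\gamma$, with the following property.
Fix $k$, $\nu$, $\nu'$, and $h_0$ as in Theorem~\ref{Thm:FAS} for this $\rho$.
Then there is $\epsilon_*>0$, independent of $J$, such that for $\epsilon_0\leq\epsilon_*$ and all initial guesses, Algorithm~\ref{Alg:ALM} satisfies
\begin{equation*}
U_n+P_n\lesssim2^{-n}(U_0+P_0),\qquad n\geq0.
\end{equation*}
In terms of the total number $m=m_0+\dots+m_{n-1}$ of V-cycles, we have
\begin{equation}
\label{total}
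\|u^{(n)}-u_h\|_{H(\dv)}\lesssim2^{-m/2}\big(\tn{u^{(0)}-u_h}_{\epsilon_0}+\epsilon_0^{1/2}P_0\big).
\end{equation}
\end{theorem}
\begin{proof}
Fix $n$, and write $\epsilon=\epsilon_n$.
The gradient of a Newtonian potential provides $z\in H^1(\Omega)^d$ with
\begin{equation*}
\dv z=\epsilon(p^{(n)}-p_h),\qquad\zeta=\|z\|_{H^1}\lesssim\epsilon P_n.
\end{equation*}
By~\eqref{KKT}, the $n$th subproblem satisfies Assumption~\ref{Ass:u} with $u=u_h+\Pi_Jz$.
The multiplier update becomes
\begin{equation}
\label{update}
p^{(n+1)}-p_h=-\epsilon^{-1}\dv(u^{(n+1)}-u).
\end{equation}
For $t\geq h_J$, we have $\omega(\Pi_Jz,t)\leq\omega(z,t)+2\|z-\Pi_Jz\|_0\lesssim t^{1/2}\zeta$.
By~\eqref{Bernstein}, the same bound holds for $t<h_J$.
Hence $[\Pi_Jz]_\alpha\lesssim\zeta$, and
\begin{equation*}
\epsilon^{-1/2}\tn{\Pi_Jz}_\epsilon\leq C_1P_n\quad\text{with}\quad1\leq C_1\lesssim1.
\end{equation*}

We also have $\epsilon^{-1/2}\tn{u^{(n)}-u_h}_\epsilon\leq(\epsilon_{n-1}/\epsilon)U_n$ and $\rho^{m_n}\leq\rho\,\epsilon/\epsilon_{n-1}$.
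Applying~\eqref{contraction} $m_n$ times gives
\begin{equation*}
Z:=\epsilon^{-1/2}\tn{u^{(n+1)}-u}_\epsilon\leq\rho(U_n+C_1P_n)+C_2\epsilon^{1/2}P_n,
\qquad C_2\lesssim C_0.
\end{equation*}
By~\eqref{update}, $P_{n+1}\leq Z$, and by the triangle inequality, $U_{n+1}\leq Z+C_1P_n$.
Therefore,
\begin{equation*}
U_{n+1}+4C_1P_{n+1}\leq\Big(5C_1\big(\rho+C_2\epsilon^{1/2}\big)+\frac14\Big)(U_n+4C_1P_n).
\end{equation*}
The factor is at most $1/2$ if $\rho=1/(40C_1)$ and $C_2\epsilon_*^{1/2}\leq\rho$.
This proves the first estimate.
The second follows from $m\leq2n+\log_2(\epsilon_0/\epsilon_{n-1})$.
\end{proof}

\begin{remark}
\label{Rem:cost}
Apart from the grid transfers, a V-cycle consists of one coarse problem of fixed size and $O(\nu\dim V_J)$ scalar convex minimizations.
Each of these involves at most four cells of its own level.
By~\eqref{total} and~\eqref{norms}, for fixed $\epsilon_0$, a velocity error of $\delta$ times the initial $H(\dv)\times L^2$-error is reached with $O(\dim V_J\log(1/(\delta h_J)))$ scalar minimizations.
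\end{remark}

\begin{remark}
\label{Rem:high_order}
If the multipliers are measured in the $L^2$-norm, an exact step of the order-$r$ method of~\cite{LP:2026} with parameter $\bar\epsilon$ is a classical step with $\epsilon_n=\bar\epsilon\|p^{(n+1)}-p^{(n)}\|_0^{r-2}$.
Theorem~\ref{Thm:ALM} covers the lagged rule $\epsilon_n=\min\{\epsilon_{n-1},\bar\epsilon\|p^{(n)}-p^{(n-1)}\|_0^{r-2}\}$, $r>2$, as long as it gives positive values.
The pointwise $L^r$-version behaves differently; see Section~\ref{Sec:Counter}.
\end{remark}

\section{Applications}
\label{Sec:Applications}
We give two applications in two dimensions.

\subsection{Darcy--Forchheimer model}
We first check the H\"older hypothesis for smooth solutions.
The argument is a superconvergence estimate of the kind known for linear problems on rectangular grids~\cite{Duran:1990}.

\begin{proposition}
\label{Prop:Holder}
Let $d=2$, and let Assumption~\ref{Ass:W} hold.
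Suppose that the minimizer $u^\star$ of $F$ over $\{v\in H(\dv;\Omega):\dv v=g\}$ belongs to $W^{2,\infty}(\Omega)^2$, and let $g_h=Q_Jg$.
Then $\|u_h-u^\star\|_{L^\infty}=O(h_J^{1/2})$, and $u_h=\Pi_J\hat u$ for a field $\hat u$ whose $C^{0,1/2}$-seminorm is bounded independently of $h_J$.
\end{proposition}
\begin{proof}
In this proof, constants may depend on $u^\star$.
Write $h=h_J$ and $w=u_h-\Pi_Ju^\star$.
Since $\dv w=0$, the two optimality conditions give
\begin{equation*}
\mu\|w\|_0^2\leq(\sigma(\cdot,u^\star)-\sigma(\cdot,\Pi_Ju^\star),w)
=\big(\partial_\xi\sigma(\cdot,u^\star)(u^\star-\Pi_Ju^\star),w\big)+O(h^2)\|w\|_0.
\end{equation*}
On a cell $T$ with center $c$, we have
\begin{equation*}
u^\star-\Pi_Ju^\star=\big((x_2-c_2)\partial_2u_1^\star,\ (x_1-c_1)\partial_1u_2^\star\big)+O(h^2).
\end{equation*}
Up to $O(h^2)\|w\|_0$ and an exchange of the coordinates, it remains to bound sums of the form $\sum_Ta(c)\int_T(x_2-c_2)w_i\,dx$ with a Lipschitz function $a$.
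For $i=1$, the integrals vanish.
For $i=2$, each integral is $h^3/12$ times the difference between the values of $w_2$ on the top and bottom faces of $T$.
Summation by parts bounds the sum by a multiple of
\begin{equation*}
h^4\sum_E|w_E|+h^3\sum_{E\subset\partial\Omega}|w_E|=O(h^{3/2})\|w\|_0.
\end{equation*}
Hence $\|w\|_0=O(h^{3/2})$ and $\max_E|w_E|=O(h^{1/2})$, which proves the first assertion.

Now replace each $\phi_E$ in the expansion of $w$ by a Lipschitz face bubble that has the same flux through $E$ and vanishes on all other faces.
The resulting field $\tilde w$ satisfies $\Pi_J\tilde w=w$, $|\tilde w|=O(h^{1/2})$, and $|\nabla\tilde w|=O(h^{-1/2})$.
We take $\hat u=u^\star+\tilde w$.
\end{proof}

The Forchheimer law $\sigma(\xi)=(a+\beta|\xi|)\xi$, with constants $a,\beta>0$, has an unbounded derivative.
Given $M>0$, we replace it by
\begin{equation}
\label{cutoff}
\sigma_M(\xi)=\big(a+\beta\chi_M(|\xi|)\big)\xi,
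\end{equation}
where $\chi_M$ is smooth and nondecreasing, $\chi_M(s)=s$ for $s\leq M$, and $\chi_M$ is constant for $s\geq2M$.
This law satisfies Assumption~\ref{Ass:W}.

\begin{corollary}
\label{Cor:Forchheimer}
Let $d=2$, suppose that the Darcy--Forchheimer velocity $u^\star$ belongs to $W^{2,\infty}(\Omega)^2$, and let $M>\|u^\star\|_{L^\infty}$.
For all sufficiently small $h_J$, the discrete solutions for $\sigma$ and $\sigma_M$ coincide.
Theorem~\ref{Thm:ALM} applies to Algorithm~\ref{Alg:ALM} with the law $\sigma_M$, with $\gamma=1/2$ and with $\Lambda$ independent of the mesh.
\end{corollary}
\begin{proof}
The field $u^\star$ also solves the problem with the law $\sigma_M$, so Proposition~\ref{Prop:Holder} applies.
For small $h_J$, it gives $\|u_h\|_{L^\infty}\leq M$, and then~\eqref{KKT} holds for both laws.
\end{proof}

The regularity hypothesis holds for the test problem of~\cite{LP:2026}, in which $u^\star=(e^{x_1}\sin x_2,e^{x_1}\cos x_2)$.
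No smallness of $\beta$ is required.

\subsection{Scalar quasilinear equations}
The divergence-free case of our analysis is FAS in its classical form.
Let $d=2$, and consider the Neumann problem
\begin{equation}
\label{scalar}
\min_\psi\Big\{\int_\Omega W(x,\nabla\psi)\,dx-l(\psi)\Big\}
\end{equation}
over continuous piecewise bilinear functions modulo constants, where $l$ is linear and $l(1)=0$.

\begin{corollary}
\label{Cor:scalar}
Suppose that Assumption~\ref{Ass:W} holds and that the solution $\psi_h$ of~\eqref{scalar} is the nodal interpolant of a function whose gradient has $C^{0,\gamma}$-seminorm at most $\Lambda\geq1$.
Consider the FAS V-cycle with nodal injection and pointwise nonlinear Gauss--Seidel smoothing.
Under the conditions on $k$, $\nu$, $\nu'$, and $h_0$ in Theorem~\ref{Thm:FAS}, each cycle reduces $[\nabla(\psi-\psi_h)]_\alpha$ by at least the factor $\rho$, for every iterate $\psi$ and every $J$.
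\end{corollary}
\begin{proof}
The map $\psi\mapsto\operatorname{curl}\psi$ identifies the bilinear spaces with the divergence-free subspaces of $V_j$.
It takes nodal basis functions to multiples of circulations and injection to $\Pi_j$.
We repeat Sections~\ref{Sec:Preliminaries}--\ref{Sec:FAS} in these subspaces, with $z=0$ and with the circulations as the only local functions.
Translations, reflections, and $\Pi_j$ preserve divergence-free fields, and the second sum in~\eqref{Cartan} vanishes.
Thus, all test functions and decompositions in the proofs remain admissible.
\end{proof}

\section{Counterexamples}
\label{Sec:Counter}
This section shows that two restrictions in Theorem~\ref{Thm:FAS} cannot be removed.
The high-order method of~\cite{LP:2026} with the $L^r$-norm, $r>1$, replaces the penalty in~\eqref{Phi} by
\begin{equation}
\label{power}
\frac{\epsilon^{1-q}}q\int_\Omega|\dv v-g_h|^q\,dx,\qquad q=\frac r{r-1}.
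\end{equation}
We consider the two-level cycle ($J=1$) for $d=2$, in which the post-smoothing repeats the pre-smoothing steps in reverse order.
In parts~(a) and~(b) below, the coarse correction overshoots, a phenomenon familiar from linear multigrid with noninherited forms~\cite{BPX:1991}.

\begin{proposition}
\label{Prop:counter}
Fix an even $k\geq2$, any $\nu=\nu'\geq1$, and $\epsilon\in(0,1]$.
In each of the following cases, there are data on every grid for which the cycle has a derivative $\mathcal E$ at the minimizer $u$ of the subproblem, with the stated property.
\begin{enumerate}[(a)]
\item Let $r=2$, and take the law~\eqref{cutoff} with $a=1$, $\beta=10$, and $M=2$. Then $|u|=1$, and $\mathcal E$ has an eigenvalue below $-9$ for all small $h_1$.
\item Let $1<r<2$ and $\sigma(\xi)=\xi$. Then $u$ is $1$-Lipschitz, and $\mathcal E$ has an eigenvalue below $-9$ for all small $h_1$.
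\item Let $r>2$ and $\sigma(\xi)=\xi$. Then $u$ is $1$-Lipschitz, and the largest eigenvalue of $\mathcal E$ tends to $1$ as $h_1\to0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $s=\pm1$ alternate between successive horizontal rows of fine cells, and let $g_h=0$.
In case~(a), we take $u=sn_1$ and $p=0$.
In cases~(b) and~(c), we take $u=n_2\int_0^{x_2}s\,dx_2'$ and $p=\epsilon^{1-q}s$.
With $f=\sigma(u)$, we have $\Phi'(u)=0$ and $\Pi_0u=0$ in all three cases.
The energy is twice continuously differentiable near $u$, and its Hessian at $u$ has constant coefficients:
\begin{equation*}
\mathfrak a(v,w)=
\begin{cases}
21(v_1,w_1)+11(v_2,w_2)+\epsilon^{-1}(\dv v,\dv w)&\text{in case (a)},\\
(v,w)+(q-1)\epsilon^{1-q}(\dv v,\dv w)&\text{in cases (b) and (c)}.
\end{cases}
\end{equation*}
The derivative $\mathcal S$ of the pre-smoothing is a product of $\mathfrak a$-orthogonal projections.
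The derivative of the post-smoothing is its $\mathfrak a$-adjoint $\mathcal S^*$.

At the iterate $u+e$, the coarse correction $c\in V_0$ solves
\begin{equation}
\label{coarse}
\Phi'(\Pi_0e+c)-\Phi'(\Pi_0e)=-\Phi'(u+e)\quad\text{on }V_0.
\end{equation}
We claim that $c=-\mathcal Ce+o(\|e\|)$ on each fixed grid, with an $\mathfrak a$-self-adjoint operator $\mathcal C$.
In cases~(a) and~(b), $\Phi$ is twice continuously differentiable.
The claim then holds with $\mathfrak a_0(\mathcal Ce,w)=\mathfrak a(e,w)$ for $w\in V_0$, where $\mathfrak a_0=\Phi''(0)$.
Here, $\mathfrak a_0(w,w)=\|w\|^2$ in case~(a) and $\mathfrak a_0(w,w)=\|w\|_0^2$ in case~(b).

In case~(c), we have $q<2$.
Testing~\eqref{coarse} with $c$ first gives $c=O(\|e\|)$.
It then gives $\|e\|^{q-2}\|\dv c\|_0^2=O(\|e\|^2)$, so that $\dv c=o(\|e\|)$.
Testing with divergence-free fields now proves the claim, with $\mathcal C$ the $\mathfrak a$-orthogonal projection onto the divergence-free subspace of $V_0$.
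In every case, $\mathcal E=\mathcal S^*(I-\mathcal C)\mathcal S$ is $\mathfrak a$-self-adjoint.

Take a nonzero $w\in C_c^\infty(\Omega)^2$, and put $w_h=\Pi_1w$ and $d_h=\mathcal Sw_h-w_h$.
As $h_1\to0$, both $\|d_h\|$ and $|d_h|_1$ remain bounded, because the number of sweeps is fixed.
Since $\mathcal S$ does not increase the $\mathfrak a$-norm, Lemma~\ref{Lem:dual} with $t=h_1$ gives
\begin{equation*}
\mathfrak a(d_h,d_h)\leq-2\mathfrak a(w_h,d_h)=-2\mathfrak a(w,d_h)+o(1)=o(1).
\end{equation*}
Thus, $\mathcal Sw_h\to w$ in $H(\dv;\Omega)$.
In cases~(a) and~(b), the Cauchy--Schwarz inequality yields
$\mathfrak a(\mathcal C\mathcal Sw_h,\mathcal Sw_h)\geq\mathfrak a(\mathcal Sw_h,\Pi_0w)^2/\mathfrak a_0(\Pi_0w,\Pi_0w)$.
Hence
\begin{equation*}
\limsup_{h_1\to0}\frac{\mathfrak a(\mathcal Ew_h,w_h)}{\mathfrak a(w_h,w_h)}\leq1-\frac{\mathfrak a(w,w)}{\mathfrak a_0(w,w)}.
\end{equation*}
The right-hand side is at most $-10$ if we choose $\dv w=0$ in case~(a), and $\|\dv w\|_0/\|w\|_0$ large in case~(b).
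In case~(c), we choose $w=\nabla\psi$ with $\psi\in C_c^\infty(\Omega)$.
This field is $\mathfrak a$-orthogonal to all divergence-free fields.
Therefore, $\mathcal C\mathcal Sw_h\to0$, and the Rayleigh quotient tends to $1$, which is an upper bound for the spectrum of $\mathcal E$.
\end{proof}

In cases~(a) and~(b), the solution is an unstable fixed point of FAS, and in case~(c), there is no mesh-independent contraction factor.
The data in these examples oscillate on the grid scale, so there is no conflict with the experiments in~\cite{LP:2026}.

\section{Conclusion}
\label{Sec:Conclusion}
We proved global convergence of an undamped FAS V-cycle, uniformly in the mesh size and the penalty parameter, for strongly convex quasilinear energies with a bounded Lipschitz Hessian on uniform grids.
The proof requires a resolved H\"older continuous solution, a large coarsening factor, and sufficiently many smoothing sweeps.
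Under these conditions and for small penalty parameters, the augmented Lagrangian method needs only one cycle per multiplier update.
The thresholds are qualitative, and we have not estimated their size.

Two questions remain open.
The first is whether Theorem~\ref{Thm:FAS} holds for $k=2$ with the same number of sweeps on every level.
Our estimate of the recursion~\eqref{recursion} loses a constant factor per level, and we do not know whether this loss actually occurs.
The second is whether the cut-off~\eqref{cutoff} can be removed and whether power penalties can be treated.
By Proposition~\ref{Prop:counter}, a result for the subproblems with the penalty~\eqref{power} would require assumptions beyond regularity of the velocity, or a different coarse problem.

\end{document}
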